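\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Hp}{\mathbb H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Voltage distributions of quadratic integrate-and-fire neurons:\\
how the type of heterogeneity decides what a population remembers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinite population of noise-free quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity, the voltage distribution becomes Lorentzian and so keeps only two numbers about the input that the population has received. We ask how much it keeps for other types of heterogeneity. For Gaussian heterogeneity, we prove that the voltage distribution at one instant determines the whole history of a bounded common input, although it does not record which neuron has which voltage. The population may have run forever, or have started from an unknown state in a class that includes stationary states and all voltage distributions independent of excitability. Complete memory of infinite histories holds for a dense $G_\delta$ set of heterogeneities. It fails for every rational density, including the $q$-Gaussians used as proxies for the Gaussian, and it also fails for the uniform density. Finally, we determine how fast the Gaussian memory fades. After a time $T$ under any common bounded input, the voltage distributions that evolve from the stationary states of two different constant inputs are at distance $\exp[-\frac34\sigma^{2/3}T^{4/3}+O(T^{2/3})]$, where $\sigma^2$ is the variance of the heterogeneity.
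\end{abstract}

\section{Introduction}
A neuronal population can compute with a time-dependent stimulus only if different stimuli leave it in different states \cite{maass}. Diversity among the neurons affects such computations \cite{gast24}, and one expects it to help, because different neurons filter the same stimulus differently. A macroscopic observer, however, does not see which neuron does what. How much of the past is left in a histogram of the membrane potentials? And does the answer depend on the type of heterogeneity?

We study these questions for an infinite population of QIF neurons,
\begin{equation}\label{eq:qif}
\dot V=V^2+\eta+I(t),\qquad\text{with reset from $+\infty$ to $-\infty$}.
\end{equation}
The excitabilities $\eta$ have a probability density $g_0$. The common input $I$ is real, measurable and bounded, and it may include recurrent contributions. Inputs that agree almost everywhere are identified. The observable is the \textbf{total voltage distribution} $P(V)$ at time $t=0$, in which $\eta$ has been averaged out.

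For Lorentzian $g_0$, the answer is contained in the exact firing rate equations \cite{oa,mpr,pcp}: after transients, $P$ is a Lorentzian, fixed by the firing rate and the mean voltage. Berry and Trujillo recently showed that no other connected two-dimensional family of continuous densities is invariant under the underlying M\"obius flow \cite{berry}. Pietras and Montbri\'o \cite{pm} computed the stationary $P$ for arbitrary $g_0$ and found skewed shapes for Gaussian and uniform heterogeneity. Out of equilibrium, these two cases are usually replaced by densities with finitely many poles \cite{klinshov,pyragas,pm,gast26}. The inverse problem of recovering the heterogeneity from stationary firing rates was considered in \cite{nicola}. We know of no earlier work on recovering a time-dependent input from $P$.

The closest mathematical result is the Borg--Marchenko theorem and its local version \cite{simon,gs}. In the language of \eqref{eq:qif}, it recovers $I$ from the state of the neurons \emph{as a function of $\eta$}. The difficulty here is that these labels are lost. As long as no neuron has fired, one can restore them by sorting the voltages. But for Gaussian heterogeneity, neurons with arbitrarily different spike counts contribute to each value of $P(V)$. Our main observation is that sorting works again, asymptotically, at large \emph{complex} voltages.

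Section~\ref{sec:mf} sets up a mean-field description for arbitrary $g_0$. In Section~\ref{sec:complete} we prove that $P$ determines the input history for Gaussian and for generic heterogeneity, and we apply this to coupled networks. Section~\ref{sec:incomplete} shows that all the other distributions compared in \cite{pm} (Lorentzian, rational, $q$-Gaussian and uniform) are exceptions. In Section~\ref{sec:rate} we find the rate at which a Gaussian population forgets. Section~\ref{sec:disc} discusses the results and their limits.

\section{Mean-field theory for arbitrary heterogeneity}\label{sec:mf}
The classical substitution $V=-\dot\psi/\psi$, which for periodic input leads to Hill's equation \cite{ek}, turns \eqref{eq:qif} into
\begin{equation}\label{eq:schr}
-\ddot\psi-I(t)\psi=\eta\psi .
\end{equation}
The excitability is thus a spectral parameter. The flow of \eqref{eq:qif} from time $t_0$ to time $t>t_0$ is a M\"obius map $\mathcal M_{t,t_0}(\eta)$, with coefficients that are entire in $\eta$ and real for real $\eta$. Let $\Hp$ be the open upper half-plane and $\overline\Hp=\Hp\cup\R\cup\{\infty\}$. Since $\frac{d}{dt}\Im(-\dot\psi\bar\psi)=|\psi|^2\Im\eta$, the flow maps $\overline\Hp$ into $\Hp$ when $\eta\in\Hp$.

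\subsection{Prepared states and their voltage distribution}
A \textbf{profile} is a holomorphic map $z:\Hp\to\Hp$ or a constant in $\R\cup\{\infty\}$. It has boundary values for almost every real $\eta$. It describes the state in which the neurons with excitability $\eta$ have Lorentzian voltages with center $\Re z(\eta)$ and half-width $\Im z(\eta)$, where zero width means a point mass. Real M\"obius maps act on Lorentzians through this complex parameter \cite{mms,mpr}. Hence profiles evolve into profiles, $z(t;\eta)=\mathcal M_{t,t_0}(\eta)z(t_0;\eta)$, and $z$ itself obeys \eqref{eq:qif}.

A \textbf{prepared state} is a mixture of profiles with respect to a probability measure that does not depend on $\eta$. We write $\langle\cdot\rangle$ for the average over the mixture. Prepared states include
\begin{itemize}
\item every initial voltage distribution that is independent of $\eta$ (a mixture of constants);
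\item the stationary state of \cite{pm} for a constant input $c$, with profile $i\sqrt{\eta+c}$;
\item every state reached from these under some input.
\end{itemize}
Some restriction of this kind is needed, since an arbitrary joint distribution of $V$ and $\eta$ can be run backwards under any input.

The voltage distribution of a prepared state is determined by its Stieltjes transform,
\begin{equation}\label{eq:S}
S(w)=\int\frac{P(dV)}{V-w}=\Big\langle\int_\R\frac{g_0(\eta)\,d\eta}{z(\eta)-w}\Big\rangle,\qquad \Im w<0 .
\end{equation}
For a single profile, $P$ is known in spectral theory as a value distribution of $z$ \cite{bp}. If $g_0$ is a Lorentzian with pole $\zeta\in\Hp$, the inner integral equals $1/(z(\zeta)-w)$ by Poisson's formula. Lorentzians span a dense subspace of $L^1(\R)$, and $|z-w|\ge|\Im w|$. Therefore the inner integral is \emph{jointly continuous} in $g_0\in L^1$ and in $z$, under pointwise convergence on $\Hp$.

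\subsection{Input histories and Weyl functions}
A \textbf{history} is a bounded input on $(-\infty,0]$. Bounded potentials are in the limit point case. So for $\eta\in\Hp$, the disks $\mathcal M_{0,-T}(\eta)\overline\Hp$ shrink to a point $m_I(\eta)$ as $T\to\infty$. This is the Weyl function of the potential $q(x)=-I(-x)$ on $[0,\infty)$. Every population prepared in the infinitely remote past therefore has the voltage distribution of the profile $m_I$, which we call $P_I$. We say that $g_0$ has \textbf{complete memory} if $I\mapsto P_I$ is injective on the set of all histories.

We use two results from inverse spectral theory.
\begin{itemize}
\item[(BM)] \emph{Local Borg--Marchenko theorem} \cite{simon}, \cite[Theorem 1.1]{gs}. Let $\ell>0$. If $m_{I_1}(\eta)-m_{I_2}(\eta)=O(e^{-2\ell\Im\sqrt\eta})$ as $\eta\to\infty$ along a ray with $\pi/2<\arg\eta<\pi$, then $I_1=I_2$ on $[-\ell,0]$.
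\item[(M)] \emph{Marchenko's parametrization} \cite{marchenko}, \cite[Theorem 4.1]{hmr}. Let $f(p)=p+\int d\nu(x)/(x-p)$, where $\nu$ is a finite positive measure with compact support in $\R$. Then $f(i\sqrt\eta)=m_I(\eta)$ for some history $I$.
\end{itemize}
The potentials in (M) are indeed bounded: they satisfy $-2L^2\le q\le0$ when their spectrum on the line lies in $[-L^2,\infty)$. By the Herglotz representation, (M) applies to every holomorphic $f:\Hp\to\Hp$ that has a convergent expansion $p+O(1/p)$ at infinity with real coefficients. Note also that $m_{I+c}(\eta)=m_I(\eta+c)$ for real constants $c$.

\subsection{Large complex excitabilities}
The variable $p=i\sqrt\eta$ maps $\Hp$ onto the second quadrant, and $\eta=-p^2$. For $0<\delta<\pi/4$, put
\[
\Sigma_\delta=\{\pi/2+\delta\le\arg p\le\pi-\delta\},\qquad R=\frac{z-p}{z+p}.
\]
The following estimates are of a classical type \cite{atkinson,gs}. We need them uniformly in the initial state and in the elapsed time.

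\begin{lemma}\label{lem:asym}
Let $|I|\le B$ and $T\ge T_0>0$. Let $z_1,z_2$ solve \eqref{eq:qif} with $\eta=-p^2$ and $z_j(-T)\in\overline\Hp$. For $p\in\Sigma_\delta$ with $|p|\ge\rho$, the corresponding $R_j(t)$ are bounded, and
\begin{align}
z_j(0)&=p+O(1/|p|),\label{eq:a}\\
z_1(0)-z_2(0)&=2p\,[R_1(-T)-R_2(-T)]\exp\big(2pT+O(T/|p|)\big).\label{eq:b}
\end{align}
The radius $\rho$ and all constants depend only on $B,T_0,\delta$. If $I=0$ before time $-T$, then $m_I(-p^2)$ extends holomorphically to large $p$ with $|\arg(-p)|\le\pi/2-\delta$. It satisfies \eqref{eq:a} there and is real for negative $p$.
\end{lemma}

\begin{proof}
Since $|z+p|\ge\Im p\ge|p|\sin\delta$, we have $|1-R|=|2p/(z+p)|\le2/\sin\delta$. Equation \eqref{eq:qif} becomes
\begin{equation}\label{eq:R}
\dot R=2pR+\frac{I(t)}{2p}(1-R)^2 .
\end{equation}
As $\Re p\le-|p|\sin\delta$, variation of constants gives $R(0)=O(|p|^{-2})$. Now \eqref{eq:a} follows from $z=p(1+R)/(1-R)$. The difference $R_1-R_2$ solves a homogeneous linear equation with coefficient $2p-I(2-R_1-R_2)/(2p)$. Together with $z_1-z_2=2p(R_1-R_2)/[(1-R_1)(1-R_2)]$, this gives \eqref{eq:b}.

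For the last claim, $m_I$ corresponds to $R(-T)=0$, and $\Re p\le-|p|\sin\delta$ still holds in the larger sector. As long as $|R|\le1/2$, equation \eqref{eq:R} gives $|R|\le B/(|p|^2\sin\delta)$. For large $|p|$, this bound therefore persists up to $t=0$. The solution is holomorphic in $p$ and real for real $p$.
\end{proof}

The lemma lets us invert any profile that has evolved for a time $T>0$. Enlarge $\rho$ so that the error in \eqref{eq:a} is at most $1/2$. Let $w$ be large and in a strictly smaller sector than $\Sigma_\delta$. By Rouch\'e's theorem on the disk $|p-w|<1$, the equation $z(0;-p^2)=w$ has exactly one solution with $p\in\Sigma_\delta$ and $|p|\ge\rho$. This solution is simple, and $p=w+O(1/|w|)$. We obtain a holomorphic function $h$ with
\begin{equation}\label{eq:h}
z(0;h(w))=w,\qquad h(w)=-w^2+O(1).
\end{equation}
Let $h_I$ denote this inverse for the profile $m_I$, where $I$ is set to zero before time $-T$. Cauchy's estimate gives $dz/dp=1+o(1)$. For fixed $T$, \eqref{eq:b} thus implies
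\begin{equation}\label{eq:hh}
h(w)-h_I(w)=O\big(|w|^2e^{2T\Re w}\big),
\end{equation}
uniformly in the initial profile. By the last part of the lemma, $h_I$ and the estimate \eqref{eq:h} extend to the symmetric sector around the negative axis, and $h_I$ is real on that axis.

\section{Complete memory}\label{sec:complete}

\subsection{Gaussian and exponential-polynomial distributions}
We treat the Gaussian as the case $d=2$ of the family
\begin{equation}\label{eq:exp}
g_0=e^{-U},\qquad U(\eta)=a\eta^d+\dots\ \text{a real polynomial},\quad a>0,\quad d\ge2\text{ even}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $g_0$ be of the form \eqref{eq:exp} and let $T>0$. Two populations with heterogeneity $g_0$ start at time $-T$ from prepared states, possibly different, and receive bounded inputs $I_1$ and $I_2$. If their voltage distributions at time $0$ agree on some open interval, then $I_1=I_2$ on $[-T,0]$. In particular, $g_0$ has complete memory.
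\end{theorem}

Let $\Phi$ and $F$ be the cumulative distribution functions of $\eta$ and of $V$. If the voltage were an increasing function of $\eta$ with inverse $h$, we would have $F=\Phi\circ h$. We show that this relation survives in a complex direction where the entire function $g_0$ is very large. Define
\[
\mathcal G=\Big\{\Big|\arg\eta-\pi+\frac\pi d\Big|\le\frac{\pi}{4d}\Big\},\qquad
\mathcal W=\Big\{\Big|\arg w-\pi+\frac\pi{2d}\Big|\le\frac{\pi}{16d}\Big\}.
\]
For large $w\in\mathcal W$, any disk of fixed radius around $-w^2$ lies in $\mathcal G$. Far out along the rays of $\mathcal G$, the function $-\Re U$ increases at a rate of at least $c|\eta|^{d-1}$ with $c>0$. One integration by parts therefore gives $\Phi=-(g_0/U')(1+o(1))$, uniformly as $\eta\to\infty$ in $\mathcal G$. Hence $\Lambda=\log\Phi$ is holomorphic for large $\eta\in\mathcal G$, and
\begin{equation}\label{eq:Lambda}
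\Re\Lambda(\eta)\ge c|\eta|^d,\qquad \Lambda'(\eta)=-ad\,\eta^{d-1}(1+o(1)).
\end{equation}

\begin{proposition}\label{prop:match}
For either population in Theorem~\ref{thm:main}, with input $I$, the function $F$ extends to an entire function, and
\begin{equation}\label{eq:match}
F(w)=\Phi(h_I(w))\Big[1+O\big(|w|^{2d}e^{2T\Re w}\big)\Big]\qquad\text{as } w\to\infty\text{ in }\mathcal W .
\end{equation}
\end{proposition}

\begin{proof}
Take $\delta=\pi/(8d)$, so that $\mathcal W$ is strictly inside $\Sigma_\delta$. Let $\Gamma_\rho$ be the image in the $\eta$-plane of the boundary of $\Sigma_\delta\cap\{|p|\ge\rho\}$, oriented from left to right. It consists of an arc and of two rays that make an angle $\pi/(4d)$ with the real axis. Between these rays and the real axis, $|g_0|\le Ce^{-c|\eta|^d}$. For $\Im w<0$, the function $1/(z-w)$ is bounded and holomorphic in $\Hp$. We may thus move the contour in \eqref{eq:S}:
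\begin{equation}\label{eq:contour}
S(w)=\Big\langle\int_{\Gamma_{\rho'}}\frac{g_0(\eta)\,d\eta}{z(0;\eta)-w}\Big\rangle\qquad\text{for every }\rho'\ge\rho .
\end{equation}
On $\Gamma_{\rho'}$ we have $|z|\ge\rho'-1/2$, so the right-hand side is holomorphic for $|w|<\rho'-1$. Since $\rho'$ is arbitrary, $S$ is entire. By Stieltjes inversion, $P$ has the entire density
\begin{equation}\label{eq:density}
P(w)=\frac{\overline{S(\bar w)}-S(w)}{2\pi i}.
\end{equation}

Now let $w\in\mathcal W$ be large. Use \eqref{eq:contour} with $\rho'>|w|+2$, and move the contour back to $\Gamma_\rho$. For each profile we cross exactly one pole, at $\eta=h(w)$. Hence
\[
S(w)=\Big\langle\int_{\Gamma_{\rho}}\frac{g_0(\eta)\,d\eta}{z(0;\eta)-w}\Big\rangle-2\pi i\,\big\langle g_0(h(w))\,h'(w)\big\rangle .
\]
The first term is $O(1/|w|)$, because $|z-w|\ge c|w|$ on $\Gamma_\rho$. Moreover, $|S(\bar w)|\le1/\Im w$. Thus $P(w)=\langle g_0(h)h'\rangle+O(1/|w|)$, and integration within $\mathcal W$ yields
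\[
F(w)=\langle\Phi(h(w))\rangle+O(\log|w|).
\]
By \eqref{eq:hh} and \eqref{eq:Lambda}, $\Lambda(h)-\Lambda(h_I)=O(|w|^{2d}e^{2T\Re w})$, uniformly over the mixture. Since $|\Phi(h_I(w))|\ge e^{c|w|^{2d}}$, the logarithmic term is absorbed in the error of \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two densities are entire and agree on an interval, so $F_1=F_2$ everywhere. Set both inputs to zero before time $-T$, and let $D=h_{I_1}-h_{I_2}$. This function is bounded by \eqref{eq:h}. Taking logarithms in \eqref{eq:match} gives
\[
\Lambda(h_{I_1}(w))-\Lambda(h_{I_2}(w))=2\pi in+O\big(|w|^{2d}e^{2T\Re w}\big).
\]
By continuity, the integer $n$ is the same for all large $w\in\mathcal W$. With \eqref{eq:Lambda}, we obtain
\begin{equation}\label{eq:D}
ad\,w^{2d-2}D(w)\,(1+o(1))=2\pi in+O\big(|w|^{2d}e^{2T\Re w}\big).
\end{equation}

We claim that $n=0$. The function $w^{2d-2}D(w)$ is holomorphic and polynomially bounded for large $w$ with $|\arg(-w)|\le\pi/(2d)$, and it is real on the negative axis. On the upper boundary ray, which is the axis of $\mathcal W$, it tends to $2\pi in/(ad)$. By reflection, it tends to $-2\pi in/(ad)$ on the lower one. The Phragm\'en--Lindel\"of principle shows that it is bounded between the rays. By Lindel\"of's theorem, the two limits must then agree \cite[\S5.6]{titchmarsh}. Hence $n=0$, and \eqref{eq:D} gives $D(w)=O(|w|^2e^{2T\Re w})$ in $\mathcal W$.

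Let $\eta\to\infty$ along the ray $\arg\eta=\pi-\pi/d+\pi/(16d)$, whose angle lies in $(\pi/2,\pi)$. Then $w=m_{I_1}(\eta)=p+O(1/|p|)$ lies in $\mathcal W$, and $h_{I_1}(w)=\eta$. Since $m_{I_2}'=O(1/|p|)$ near $\eta$,
\[
m_{I_2}(\eta)-m_{I_1}(\eta)=m_{I_2}(h_{I_1}(w))-m_{I_2}(h_{I_2}(w))=O\big(|p|\,e^{-2T\Im\sqrt\eta}\big).
\]
So (BM) applies for every $\ell<T$, and $I_1=I_2$ on $[-T,0]$. For two histories, the states at any time $-T$ are profiles, and we let $T\to\infty$.
\end{proof}

\begin{remark}
For a density with complete memory, no finite set of macroscopic variables that depend continuously on the history can determine $P_I$. Otherwise a ball of histories of dimension $n+1$ would be mapped continuously and injectively into $\R^n$.
\end{remark}

\subsection{Generic distributions}
The proof above depends on the analytic form of $g_0$, but its conclusion is typical.

\begin{theorem}\label{thm:generic}
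The densities with complete memory form a dense $G_\delta$ subset of the probability densities on $\R$ with the $L^1$ metric. The same holds within the even unimodal densities.
\end{theorem}

\begin{proof}
The densities \eqref{eq:exp} are dense. Indeed, by Weierstrass' theorem, any density can be approximated by $e^{-U_0}\mathbf 1_{[-L,L]}$ with a polynomial $U_0$. This function is the $L^1$ limit of $\exp[-U_0-(\eta/L)^{2n}]$ as $n\to\infty$, and it remains to normalize. In the even unimodal case, take for $U_0$ a Bernstein polynomial in $\eta^2$, which is nondecreasing on $[0,L]$. The approximants are then even and unimodal for large $n$.

Let $K_B$ be the set of histories with $|I|\le B$. In the weak-$*$ topology it is compact and has a metric $d_B$. We check that $I\mapsto m_I(\eta)$ is continuous on $K_B$. For fixed large $p\in\Sigma_\delta$, \eqref{eq:b} shows that setting $I$ to zero before time $-T$ changes $m_I$ by an amount that tends to zero as $T\to\infty$, uniformly on $K_B$. On $[-T,0]$, the solutions of \eqref{eq:schr} and their derivatives depend weak-$*$ continuously on $I\in K_B$, by the Arzel\`a--Ascoli theorem. This proves continuity for an open set of $\eta$, and Vitali's theorem extends it to all $\eta\in\Hp$. By the observation after \eqref{eq:S}, the map $(g_0,I)\mapsto P_I$ is jointly continuous for weak convergence of measures.

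For $B,n\in\mathbb N$, let $\mathcal N_{B,n}$ be the set of $g_0$ such that $P_{I_1}=P_{I_2}$ for some $I_1,I_2\in K_B$ with $d_B(I_1,I_2)\ge1/n$. This set is closed by compactness. It contains no density \eqref{eq:exp}, so it is nowhere dense. Complete memory means avoiding every $\mathcal N_{B,n}$. Both spaces of densities are complete, and Baire's theorem concludes the proof.
\end{proof}

For a density with complete memory, $I\mapsto P_I$ is thus a homeomorphism of $K_B$ onto its image. If one samples $N$ voltages independently and picks a history in $K_B$ whose $P_I$ is closest to the empirical distribution in a metric for weak convergence, this estimate converges almost surely, in the weak-$*$ sense, to the true history in $K_B$.

\subsection{Chemical and electrical coupling}
Consider the network of \cite{pm} with a constant drive $\bar\eta$,
\begin{equation}\label{eq:net}
\dot V=V^2+\eta+\bar\eta+Js+g(v-V),\qquad \tau_s\dot s=-s+r,
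\end{equation}
where $\eta$ is Gaussian with mean zero and variance $\sigma^2$. The firing rate $r=\lim_{V\to\infty}V^2P(V)$ and the mean voltage $v=\mathrm{p.v.}\int VP(V)\,dV$ exist, as one sees by expanding \eqref{eq:contour} for large real $w$. By a \emph{collective oscillation} we mean a solution that is a prepared state at every $t\in\R$, with $(r,v,s)$ continuous and periodic and $r$ not constant.

\begin{corollary}
Among collective oscillations of networks \eqref{eq:net}, the voltage distribution at one instant determines $\sigma$, $g$, $\bar\eta$, $J$ and, if $J\neq0$, also $\tau_s$.
\end{corollary}

\begin{proof}
The shifted voltage $V-g/2$ obeys \eqref{eq:qif} with $I=\bar\eta-g^2/4+Js+gv$. By \eqref{eq:match} and \eqref{eq:h}, $\log|F(w)|=-\Re(w-g/2)^4/(2\sigma^2)+O(|w|^2)$ on the axis of $\mathcal W$. That is,
\[
\log\big|F(xe^{3\pi i/4})\big|=\frac{x^4+\sqrt2\,g\,x^3}{2\sigma^2}+O(x^2),\qquad x\to+\infty .
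\]
This determines $\sigma$ and $g$. Theorem~\ref{thm:main} then gives $I$ for $t\le0$, and hence all earlier voltage distributions. So we know $r$, $v$ and $y=\bar\eta+Js$, which satisfy $\tau_s\dot y+y=\bar\eta+Jr$. At a frequency $\Omega\ne0$ that is present in $r$, the Fourier coefficients obey $\hat y/\hat r=J/(1+i\Omega\tau_s)$. This determines $J$ and, if $J\ne0$, also $\tau_s$. The time averages give $\bar\eta$.
\end{proof}

\section{Incomplete memory}\label{sec:incomplete}

\subsection{Lorentzian, rational and $q$-Gaussian distributions}
Let $g_0$ be a rational function with poles $\zeta_k\in\Hp$ of orders $n_k$, and put $n=\sum n_k$. This covers the Lorentzian and the families $Q_n$ and $G_n$ of \cite{pm}. Evaluating \eqref{eq:S} by residues, as in \cite{pyragas,pm}, shows that $P_I$ depends only on the $n$ complex numbers
\[
\mathbf m=\big(m_I^{(l)}(\zeta_k)\big)_{k,\ 0\le l<n_k}.
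\]
A standard controllability argument shows that this memory can be erased exactly.

\begin{proposition}
Let $g_0$ be rational. Every history can be continued by an arbitrarily weak input of finite duration, followed by zero input, so that from then on the voltage distribution is exactly the stationary one for zero input.
\end{proposition}

\begin{proof}
Differentiating \eqref{eq:qif} with respect to $\eta$ gives a closed system for $\mathbf m$. Under zero input, \eqref{eq:R} shows that $\mathbf m$ converges to the vector $\mathbf m_0$ of the profile $i\sqrt\eta$. Consider the time-one map of the system at $\mathbf m_0$ and $I=0$. Its derivative with respect to the input is
\[
I\longmapsto\Big(\partial_\eta^{\,l}\int_0^1e^{2i\sqrt\eta\,x}I(1-x)\,dx\,\Big|_{\eta=\zeta_k}\Big)_{k,l}.
\]
With $p_k=i\sqrt{\zeta_k}$, the functions $x^le^{2p_kx}$ and $x^le^{2\bar p_kx}$ are linearly independent. So this derivative maps the real inputs onto $\mathbb C^n$. By the implicit function theorem, every $\mathbf m$ close enough to $\mathbf m_0$ can be steered to $\mathbf m_0$ by a small input. It suffices to wait until $\mathbf m$ is that close.
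\end{proof}

For Gaussian heterogeneity, Theorem~\ref{thm:main} shows that no bounded continuation of a nonzero history achieves this, even for one instant.

\subsection{Uniform distribution}
A uniform density on $[\eta_-,\eta_+]$ stores more than finitely many numbers. If $I\le-\eta_+$ at all times, no neuron fires, and $m_I$ is analytic, real and increasing on $(\eta_-,\eta_+)$. Sorting the voltages recovers $m_I$, so by (BM) all such histories have different $P_I$. This changes when firing is allowed.

\begin{theorem}\label{thm:uniform}
For every uniform density $g_0$, there are histories $I_1,I_2$ with $P_{I_1}=P_{I_2}$ that do not agree on any interval $[-T,0]$.
\end{theorem}

We start from a state in which the voltages wind exactly once around $\R\cup\{\infty\}$. We then deform it according to $m_{I_2}(\eta)=m_{I_1}(\eta+\varepsilon H(m_{I_2}(\eta)))$, a relation of the kind known as subordination in free probability \cite{biane}.

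\begin{proof}
After rescaling time and voltage and shifting the input, we may assume that the support is $[-9,-1]$. Let
\[
f(p)=p-\frac1{p+2}.
\]
By (M), $f(i\sqrt\eta)=m_{I_1}(\eta)$ for a history $I_1$. As $p$ runs from $-3$ to $-1$, the value $f(p)$ runs once around $\R\cup\{\infty\}$, from $-2$ back to $-2$.

\emph{The deformation.} Choose a smooth function $\chi\ge0$, not identically zero, with support in $[-4,-3]$, and set
\[
H(w)=\int\chi(x)\Big[\frac1{x-w}-\frac1{x+2}\Big]dx,\qquad A=H\circ f .
\]
Then $H(-2)=0$ and $H(\infty)>0$. The function $A$ is holomorphic in $\Hp$ and smooth up to $\R$. It is holomorphic near $0$ and near $\infty$, with real Taylor coefficients. On $\R$ we have $\Im A\ge0$. On $[-1,\infty)$ we have $f\ge-2$ and so $\Im A=0$.

For small $\varepsilon>0$, the function $X(\omega)=\omega^2+\varepsilon A(\omega)$ has a real critical point $\omega_0=O(\varepsilon)$. We write $X(\omega)-X(\omega_0)=\kappa(\omega)^2$, where
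\[
\kappa(\omega)=(\omega-\omega_0)\sqrt{1+\varepsilon b(\omega)},\qquad
b(\omega)=\frac{A(\omega)-A(\omega_0)-A'(\omega_0)(\omega-\omega_0)}{(\omega-\omega_0)^2}.
\]
On $\Hp\cup\R$ we have $|b|\le C/(1+|\omega|)$ and $|b'|\le C/(1+|\omega|)^2$, uniformly in $\varepsilon$. Hence $\kappa=\omega+O(\varepsilon)$ and $\kappa'=1+O(\varepsilon)$ there. It follows that $\kappa(\R)$ is a graph over $\R$ and that $\kappa$ maps $\Hp$ conformally onto the region above this graph.

For real $\omega$ we have $\Im b\ge0$, and $\Im b>0$ only where $\omega<-1<\omega_0$. Thus $\Im\kappa\le0$ on $\R$, so that $\kappa(\Hp)\supset\Hp$. At infinity, $\kappa^2=\omega^2+O(1)$, so $\kappa$ has a convergent real expansion $\omega+O(1/\omega)$. Therefore (M) applies to $f\circ\kappa^{-1}:\Hp\to\Hp$. Adding the constant $X(\omega_0)$ to the resulting input, we obtain a history $I_2$ with
\[
m_{I_2}(\eta)=f(\omega(\eta)),\qquad \omega(\eta)=\kappa^{-1}\big(i\sqrt{\eta+X(\omega_0)}\big),\qquad \eta=-X(\omega(\eta)).
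\]

\emph{The voltage distributions agree.} Since $A(-3)=A(-1)=H(-2)=0$, we have $\omega(-9)=-3$ and $\omega(-1)=-1$. Let $\Im w<0$ and substitute $\eta=-X(\omega)$ in \eqref{eq:S}. The new path lies in $\Hp\cup\R$, and the new integrand is holomorphic in $\Hp$ and continuous up to $\R$. We may therefore move the path to $[-3,-1]$:
\[
8S_2(w)=-\int_{-3}^{-1}\frac{2\omega+\varepsilon H'(f(\omega))f'(\omega)}{f(\omega)-w}\,d\omega
=8S_1(w)-\varepsilon\int_\R\frac{H'(V+i0)}{V-w}\,dV .
\]
The last integral vanishes when we close the contour in $\Hp$, where $H'$ is holomorphic and $O(|V|^{-2})$. Hence $P_{I_1}=P_{I_2}$.

\emph{The inputs differ.} From $\omega^2=p^2-\varepsilon A(\omega)$ we get $m_{I_2}-m_{I_1}\sim-\varepsilon H(\infty)/(2p)$ as $p\to\infty$ in $\Sigma_\delta$. If the inputs agreed on some $[-T,0]$, this difference would be exponentially small by \eqref{eq:b}.
\end{proof}

\section{The rate of forgetting for Gaussian heterogeneity}\label{sec:rate}
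For Lorentzian heterogeneity with pole $\zeta$, equation \eqref{eq:R} shows that the trace of a stimulus that ended at time $-T$ is either zero or of order $e^{-2T\Im\sqrt\zeta}$. Gaussian populations never lose the trace, but it fades faster than any exponential.

\begin{theorem}\label{thm:rate}
Let $g_0$ be Gaussian with mean zero and variance $\sigma^2$. Two populations start from prepared states at time $-T$ and receive the same input, with $|I|\le B$. For all large $T$, their voltage densities at time $0$ satisfy
\begin{equation}\label{eq:upper}
\sup_{V\in\R}\,(1+V^2)\,|P_1(V)-P_2(V)|\le\exp\Big(-\tfrac34\sigma^{2/3}T^{4/3}+CT^{2/3}\Big).
\end{equation}
If the initial states are the stationary states for constant inputs $c_1\neq c_2$, then also
\begin{equation}\label{eq:lower}
\|P_1-P_2\|_{L^1}\ge\exp\Big(-\tfrac34\sigma^{2/3}T^{4/3}-CT^{2/3}\Big).
\end{equation}
The constant $C$ and the threshold for $T$ depend only on $\sigma$ and $B$, and in \eqref{eq:lower} also on $c_1,c_2$.
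\end{theorem}

\begin{proof}
Put $\mu=\sigma^{2/3}T^{4/3}$ and $p=(\sigma^2T)^{1/3}u$. Then $g_0(-p^2)e^{2pT}$ is a constant multiple of $e^{\mu\phi(u)}$, where $\phi(u)=2u-u^4/2$. This function has a saddle at $u_*=e^{2\pi i/3}$, with $\Re\phi(u_*)=-3/4$. On the segment $u=u_*+\xi e^{i\pi/3}$, $|\xi|\le3/4$, we have $\phi(u)=\phi(u_*)-3\xi^2+O(\xi^3)$ and
\begin{equation}\label{eq:saddle}
\Re\phi(u)=-\tfrac34-3\xi^2-\xi^3+\tfrac14\xi^4\le-\tfrac34-\tfrac74\xi^2 .
\end{equation}
The endpoints are $u_-=(-7+i\sqrt3)/8$ and $u_+=(-1+7i\sqrt3)/8$. They lie in the open second quadrant, within an angle $\pi/8$ of the negative real and the positive imaginary axis, respectively. Hence $\Re u_\pm<0<\Re u_\pm^4$, which gives $\Re\phi(xu_\pm)\le x\Re\phi(u_\pm)$ for $x\ge1$. Let $\gamma$ consist of the segment and the two rays $\{xu_\pm:x\ge1\}$.

For large $T$, Lemma~\ref{lem:asym} applies on all of $\gamma$, with $T/|p|\le C\sqrt\mu$. As in \eqref{eq:contour}, we move the $\eta$-integration to the image of $\gamma$. Averaging over both mixtures, we obtain
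\begin{equation}\label{eq:diff}
S_1(w)-S_2(w)=\Big\langle\int_\gamma\frac{g_0\,(z_2-z_1)}{(z_1-w)(z_2-w)}\,\frac{d\eta}{du}\,du\Big\rangle,\qquad\Im w\le0 .
\end{equation}
By \eqref{eq:a}, $|z_j-w|\ge c(|p|+|w|)$. By \eqref{eq:b}, the integrand is therefore at most
\[
(1+|w|^2)^{-1}|u|^2\exp\big(\mu\Re\phi(u)+C\sqrt\mu\big)
\]
in modulus. Integrating and using \eqref{eq:density} proves \eqref{eq:upper}.

For \eqref{eq:lower}, take $w=-i$ and note that $|S_1(-i)-S_2(-i)|\le\|P_1-P_2\|_{L^1}$. For the two stationary profiles,
\[
R_1(-T)-R_2(-T)=\frac{c_2-c_1}{4p^2}\,(1+o(1)).
\]
By \eqref{eq:b}, the integrand of \eqref{eq:diff} is thus holomorphic and free of zeros on the disk $|u-u_*|\le1/4$. There it equals $e^{\mu\phi(u)+E(u)}$, with $E$ holomorphic and $|\Re E|\le C\sqrt\mu$. The Borel--Carath\'eodory inequality gives $|E'|+|E''|\le C\sqrt\mu$ for $|u-u_*|\le1/8$.

The part of $\gamma$ outside this smaller disk contributes $O(e^{-(3/4+c)\mu})$ with $c>0$. Inside, substitute $\xi=x/\sqrt\mu$. The integrand, divided by its value at $u_*$, becomes
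\[
\exp\Big(-3x^2+\beta x+O\big((x^2+|x|^3)/\sqrt\mu\big)\Big),\qquad \beta=e^{i\pi/3}E'(u_*)/\sqrt\mu=O(1).
\]
By \eqref{eq:saddle}, it is dominated by $e^{-7x^2/4+C|x|}$. The inner part therefore has modulus
\[
\mu^{-1/2}\,e^{-3\mu/4+\Re E(u_*)}\,\Big|\sqrt{\pi/3}\;e^{\beta^2/12}+o(1)\Big| ,
\]
uniformly in the input. Since $\beta$ is bounded, the last factor stays away from zero, and \eqref{eq:lower} follows.
\end{proof}

Letting $V\to\infty$ in \eqref{eq:upper} bounds the difference of the firing rates. In particular, the ringing of uncoupled Gaussian populations after a step input, observed in \cite{pm}, dies out at least this fast.

The theorem also gives the memory span of a sample of $N$ independent voltages, as $N\to\infty$. Suppose that we must decide between the two stationary initial states, with the input known, and fix $\epsilon>0$. The sample mean of $1/(V+i)$ has error $O(N^{-1/2})$, so it decides reliably for large $T$ with $\mu\le(\frac23-\epsilon)\log N$. No test does so for $\mu\ge(\frac43+\epsilon)\log N$, because then $N\|P_1-P_2\|_{L^1}\to0$. The span is thus of order $\sigma^{-1/2}(\log N)^{3/4}$.

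\section{Discussion \& conclusion}\label{sec:disc}
Pietras and Montbri\'o found that Lorentzian, Gaussian and uniform heterogeneity often lead to similar collective dynamics \cite{pm}. The information held in the voltage distribution separates all three. The Lorentzian keeps two real numbers. The uniform distribution distinguishes all histories under which the population stays silent, but it confuses some histories that make neurons fire. The Gaussian distinguishes all bounded histories, and by Theorem~\ref{thm:generic} this is the generic behavior.

These results do not contradict the accuracy of finite-dimensional approximations \cite{klinshov,pyragas,gast26}. Theorem~\ref{thm:rate} shows that the trace of the remote past is extremely faint. Moreover, \eqref{eq:match} reads the input from an analytic continuation of the voltage distribution. We have proved uniqueness and consistency of the reconstruction, but no rate of convergence from finite data.

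Two questions remain open. We have not characterized the densities without complete memory, and the rational and uniform examples fail for different reasons. We have also assumed that the neurons are noise-free. With independent noise, the inverses $h$ of different realizations are no longer exponentially close as in \eqref{eq:hh}, and our argument does not apply as it stands.

\end{document}
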